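# Numerical Gradients and Extremum Estimation with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong, Mahajan and Nekipelov study estimators that set a finite-difference gradient to zero, and find that small steps do not harm consistency when the objective function is Lipschitz. We determine how far this extends when the number of parameters $d$ grows with the sample size $n$. We consider central differences of any fixed order with a deterministic step, Lipschitz losses, and a smooth, strongly convex population objective. The exact minimizer is then consistent whenever $d\log n/n\to0$. First, with steps $n^{-\sigma}$, $\sigma\ge1/2$, the worst-case threshold for consistency of all roots of the numerical gradient is $d=n^{1/2}$, up to logarithms. Second, for convex losses the threshold is $d=n^{2/3}$, up to logarithms, and no vanishing step size or order of differencing raises it. For each such choice and $n^{2/3}\le d=o(n)$, we construct a model with an exactly quadratic population objective in which the root is unique and inconsistent. Third, the same exponent appears in a fixed effects quantile regression, for all sufficiently small steps. Fourth, one random rotation of the axes restores consistency when $d\log^2n/n\to0$ and the step is a negative power of $n$.

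JEL Classification: C13; C14; C63

Keywords: Numerical derivative, many parameters, lower bound, quantile regression

## 1 Introduction

An objective function that is known only through its values is often minimized by searching for a zero of its finite-difference gradient. Hong, Mahajan and Nekipelov (2010, 2015), henceforth HMN, treat this zero as an estimator in its own right. With finitely many parameters, they find that discontinuous objective functions need slowly shrinking steps, whereas Lipschitz ones allow the step to shrink at any rate (their Theorem 7 and its discussion; we use the numbering of the 2010 version). For a sieve minimum distance estimator, they argue that $d$ coefficients are estimated at rate $\sqrt{d/n}$ once the step is large relative to $d/n$ (their Section 4.3).

This paper asks how many parameters the numerical-gradient M-estimator can carry. Let $d=\lfloor n^\tau\rfloor$ with $0<\tau<1$. The table gives the exponent below which consistency holds in every model of the classes defined in Section 2.

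| Estimator | Lipschitz losses | Convex Lipschitz losses |
|---|---|---|
| Exact minimizer | 1 | 1 |
| Coordinate axes, step $n^{-\sigma}$ with $\sigma\ge1/2$ | 1/2 | 2/3 |
| Coordinate axes, best deterministic vanishing step | in $[1/2,\,2/3]$ | 2/3 |
| Random axes, step $n^{-\sigma}$ with $\sigma>0$ | 1 | 1 |

Our main result is the lower bound for convex losses, Theorem 3. Its population objective is quadratic, so every central formula differentiates it without error. The failure comes from the sample. Fitting $d$ parameters can draw of order $d$ observations onto kinks of their losses, however small the step. At a kink, the vector of coordinatewise differences need not be a subgradient, and it can be wrong by a constant in every coordinate. If these errors share a sign, their sample average has length of order $\sqrt d\cdot d/n$.

We also exhibit the effect in quantile regression with $m$ fixed effects, $T$ periods and $k$ regressors. In the design of Section 5 the exact slope estimator converges at rate $\sqrt{k/n}$. With $m/T\to\infty$ and small steps, the slope at every root of the numerical gradient is wrong by at least a constant times $\min\{1,\sqrt k/T\}$.

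Several literatures are related. Newey and McFadden (1994) give step size conditions in fixed dimension. Portnoy (1984), He and Shao (2000), Feldman (2016) and Carmon, Livni and Yehudayoff (2023) treat exact minimizers in growing dimension. Tian and Royset (2025), Areces, Duchi and Sommers (2026) and Chen, Fu, Tu and Zhang (2026) study exact subgradients in nonsmooth stochastic problems. Berahas, Cao, Choromanski and Scheinberg (2022) bound the error of finite-difference gradients of smooth functions, where a factor $\sqrt d$ also appears.

The closest antecedent of our mechanism is Khan and Yuan (2020). They show that the limit of central differences is a subgradient in two dimensions, but need not be one in three. The bias that we obtain is an own-observation effect, of the type familiar from Neyman and Scott (1948) and studied for smooth Z-estimators by Lin, Su, Mou, Ding and Wainwright (2024). We know of no earlier lower bound on how fast the dimension of a numerical-gradient estimator may grow.

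## 2 Numerical gradients with many parameters

### 2.1 Definitions

Let $Z_1,\dots,Z_n$ be i.i.d., and for $\theta\in\mathbb R^d$ put

$$\hat Q(\theta)=\frac1n\sum_{i=1}^n g(Z_i,\theta),\qquad Q(\theta)=Eg(Z_i,\theta).$$

The dimension, the loss $g$ and the law of $Z_i$ may depend on $n$. Write $|\cdot|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ around the true value $\theta_0$. The parameter space is $\Theta=B_1$. The constant $K$ below does not depend on $n$.

**ASSUMPTION 1.** *There are positive semidefinite matrices $M(z)$ with diagonal entries at most $K$ and $EM(Z_i)\preceq KI$, such that for all $\theta_1,\theta_2\in B_3$,*

$$|g(z,\theta_1)-g(z,\theta_2)|^2\le(\theta_1-\theta_2)'M(z)(\theta_1-\theta_2).$$

**ASSUMPTION 2.** *$Q$ is twice continuously differentiable, $\nabla Q(\theta_0)=0$, and $K^{-1}I\preceq\nabla^2Q\preceq KI$ on $B_3$.*

**ASSUMPTION 3.** *Each $g(z,\cdot)$ is convex.*

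Assumption 1 holds for losses that are Lipschitz in the Euclidean norm. With $M$ proportional to $xx'$, it also holds for Lipschitz functions of $y-x'\theta$ when $x$ has bounded entries and $Exx'$ has bounded eigenvalues.

Fix $p\ge1$ and a deterministic step $\epsilon=\epsilon_n\in(0,1/p]$. Let $e_j$ be the $j$th unit vector. The central difference gradient $L\hat Q$ of order $2p$ has components

$$L_j\hat Q(\theta)=\frac1\epsilon\sum_{l=-p}^pc_l\,\hat Q(\theta+l\epsilon e_j),\qquad c_l=-c_{-l}=\frac{(-1)^{l+1}(p!)^2}{l\,(p-l)!\,(p+l)!}\quad(l\ge1),$$

with $c_0=0$. These weights satisfy $\sum_l lc_l=1$ and are exact for quadratic functions. A *root* is a solution of

$$L\hat Q(\hat\theta)=0.\tag{2.1}$$

A root satisfies HMN's definition (3.6) for every tolerance.

We abbreviate "with probability approaching one" to w.p.a.1. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $K$, and $\asymp$ means equality up to such constants. Put

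$$\lambda_n=\frac{d\log n}{n},\qquad \mu_n=\frac{d\log(n/\epsilon)}{n}.$$

### 2.2 Sufficient conditions for consistency

We start with a bound on the increments of $D=\hat Q-Q$.

**LEMMA 1.** *Let Assumption 1 hold. Let $0<\delta_n\le1/n$ and $\nu_n=d\log(1/\delta_n)/n\to0$. Then w.p.a.1, $\hat Q$ is $C$-Lipschitz on $B_3$ and*

$$|D(\theta_1)-D(\theta_2)|\le C\sqrt{\nu_n}\,\big(|\theta_1-\theta_2|+\delta_n\big)\quad\text{for all }\theta_1,\theta_2\in B_3.$$

**THEOREM 1.** *Let Assumptions 1 and 2 hold and let $\lambda_n\to0$. The following hold w.p.a.1.*

*(i) Every minimizer of $\hat Q$ over $\Theta$ is within $C\sqrt{\lambda_n}$ of $\theta_0$.*

*(ii) If $\mu_n\to0$, then $\sup_\Theta|L\hat Q-\nabla Q|\le C\sqrt d\,(\sqrt{\mu_n}+\epsilon)$.*

*(iii) Under Assumption 3, $\sup_\Theta|L\hat Q-\nabla Q|\le C\sqrt{\lambda_n}+C\sqrt d\,(\lambda_n+\epsilon)$.*

The next lemma turns these bounds into statements about roots.

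**LEMMA 2.** *Let Assumption 2 hold, and let $F:\Theta\to\mathbb R^d$ be continuous with $\sup_\Theta|F-\nabla Q|\le r$. Then $|\theta-\theta_0|\le K(|F(\theta)|+r)$ on $\Theta$. If $r<1/K$, then $F$ has a zero in $\Theta$.*

*Proof.* We have $F(\theta)'(\theta-\theta_0)\ge K^{-1}|\theta-\theta_0|^2-r|\theta-\theta_0|$, which gives the first claim. If $r<1/K$, the right side is positive on the boundary of $\Theta$, and Brouwer's theorem gives a zero. □

For convex losses, therefore, arbitrarily small steps are safe when $d^{3/2}\log n/n\to0$. We now show that the additional powers of $d$ in (ii) and (iii) cannot be removed.

## 3 Lower bounds

### 3.1 A design with many cells

Both constructions use the same design. Let $m$ be the power of two in $(d/4,d/2]$, and put $k=d-m$ and $T=n/m$. We take $d$ large enough that $m\ge2$ and $k\ge4p$. Write $\theta=(\gamma,\beta)\in\mathbb R^m\times\mathbb R^k$ and set $\theta_0=0$.

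An observation is $Z=(J,Y)$, where the cell label $J$ is uniform on $\{1,\dots,m\}$ and independent of $Y$. Let $H$ be an $m\times m$ Hadamard matrix, so that $H_{bj}=\pm1$ and $H'H=mI$. The effect of cell $b$ is $a_b=(H\gamma)_b$. Thus $\gamma$ holds the coefficients of a Walsh series, and $|\gamma|^2=m^{-1}\sum_ba_b^2$.

Let $\bar\beta$ be the mean of the coordinates of $\beta$, and let $\beta^\circ=\beta-\bar\beta\mathbf 1$. Put $\kappa=\frac12-\frac pk\in[\frac14,\frac12]$. We use the following fact, which follows from $e_j^\circ=e_j-\mathbf 1/k$.

> (F) Suppose $\beta^\circ=0$ and $|l|\le p$. If $l\ne p$, no coordinate of $(\beta+l\epsilon e_j)^\circ$ exceeds $(p-\frac12)\epsilon$. If $l=p$, only coordinate $j$ does, and it exceeds this level by $\kappa\epsilon$.

*Poisson sampling* means that the sample size is Poisson with mean $n$. It makes the cells independent.

**LEMMA 3.** *Let $\xi_b$ be a symmetric function of the observations in cell $b$, the same function for each cell. Suppose that under Poisson sampling $\xi_b$ has mean $\bar\xi>0$ and variance $o(m\bar\xi^2)$. Then $\sum_b\xi_b/(m\bar\xi)\to1$ in probability for samples of size exactly $n$.*

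*Proof.* Split the cells into two halves. The law of the data in one half has, relative to its law under Poisson sampling, a density bounded by

$$\max_iP\{\mathrm{Poisson}(n/2)=i\}\big/P\{\mathrm{Poisson}(n)=n\}\le C.$$

Apply Chebyshev's inequality to each half under Poisson sampling. □

### 3.2 Lipschitz objective functions

**THEOREM 2.** *Let $d\to\infty$, $d/n\to0$ and $0<\epsilon_n\le1/p$. There is a sequence of models satisfying Assumptions 1 and 2, with an absolute constant $K$ and quadratic $Q$, in which w.p.a.1 some root $\hat\theta\in\Theta$ satisfies*

$$|\hat\theta-\theta_0|\ge c\min\Big\{1,\ \frac d{\sqrt n},\ \frac{d^{3/2}}{n\epsilon_n}\Big\}.$$

*Proof.* Let $Y=\pm1$ with equal probabilities, and let $[a]_\epsilon$ denote $a$ truncated to $[-\epsilon,\epsilon]$. For $0<\eta\le1$ define

$$g(Z,\theta)=\tfrac12|\theta|^2-Ya_J+\eta Y[a_J]_\epsilon\,\omega(\beta),\qquad \omega(\beta)=\min\Big\{1,\ \big(\max_j\beta^\circ_j/\epsilon-p+\tfrac12\big)_+\Big\}.$$

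Then $Q(\theta)=|\theta|^2/2$. Since $\omega$ is $1/\epsilon$-Lipschitz, Assumption 1 holds with $M$ an absolute multiple of $I+xx'$, where $x$ is row $J$ of $H$ followed by $k$ zeros.

We look for a root with $\beta=\bar\beta\mathbf 1$. There $\omega=0$, so the equations for $\gamma$ give $a_b=S_b/T$, where $S_b=\sum_{i:J_i=b}Y_i$. Hence $E|\hat\gamma|^2=m/n\to0$. By (F), each equation for $\beta$ reads

$$\bar\beta+\frac{\eta c_p\kappa}{n}\sum_b\xi_b=0,\qquad \xi_b=\min\Big\{|S_b|,\ \frac{S_b^2}{T\epsilon}\Big\}.$$

Put $U=S_b/\sqrt T$ and $\zeta=\min\{\sqrt T,1/\epsilon\}$. Then $\xi_b/\zeta$ lies between $|U|$ and $U^2$. Under Poisson sampling $U$ is asymptotically standard normal and $EU^4=3+1/T$. Lemma 3 therefore gives $\sum_b\xi_b\asymp m\zeta$ w.p.a.1.

It follows that $|\hat\beta|=\sqrt k\,|\bar\beta|\asymp\eta r_n$, where $r_n=\min\{d/\sqrt n,\ d^{3/2}/(n\epsilon)\}$. Take $\eta=\eta_0\min\{1,1/r_n\}$, with $\eta_0$ small enough that $|\hat\beta|\le1/2$. □

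For $\epsilon\le\sqrt{d/n}$ and $d\le\sqrt n$, this matches Theorem 1(ii) up to the factor $\sqrt{\log(n/\epsilon)}$.

### 3.3 Convex objective functions

Theorem 2 leaves three possible remedies: impose convexity, enlarge the step, or select a different root. Beyond $d=n^{2/3}$ they fail even in combination.

**THEOREM 3.** *There is an $\epsilon_0>0$, depending only on $p$, with the following property. Let $d/\sqrt n\to\infty$, $d/n\to0$ and $0<\epsilon_n\le\epsilon_0$. There is a sequence of models satisfying Assumptions 1–3, with an absolute constant $K$ and quadratic $Q$, in which (2.1) has exactly one root $\hat\theta$ in $\mathbb R^d$ for all large $n$. W.p.a.1, $\hat\theta\in\Theta$ and*

$$|\hat\theta-\theta_0|\ge c\min\{1,\ d^{3/2}/n\}.$$

The model is as follows. Let $Y$ be standard normal. For constants $A,R\ge1$ and $0<\eta\le1$, define

$$h(r,t)=\sqrt t+r\arctan(r/\sqrt t),\qquad w(x)=x^2+\eta\big(x-(p-\tfrac12)\epsilon\big)_+^2,$$

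$$V(\beta)=R^2\epsilon^2+\sum_{j=1}^kw(\beta_j^\circ),\qquad q(a,\beta)=Eh\big(Y-a,V(\beta)\big).$$

The loss is

$$g(Z,\theta)=h\big(Y-a_J,V(\beta)\big)-\frac1m\sum_{b=1}^mq(a_b,\beta)+\frac A2|\theta|^2.\tag{3.1}$$

The first term is a multiple of the absolute residual, with its kink rounded at scale $\sqrt{V(\beta)}$. The other terms are deterministic and make $Q(\theta)=A|\theta|^2/2$.

Moving $\beta$ in the direction $\mathbf 1$ leaves $V$ unchanged, so the exact minimizer has $\bar\beta=0$. Coordinatewise differences do not respect this invariance. Each residual near the kink adds the same error to all $k$ equations for $\beta$. The second term of (3.1) cancels the expected error at any fixed $\gamma$, but it does not cancel the excess created by fitting $\gamma$. Appendix A.3 gives the proof.

Theorem 3 permits $n\epsilon_n/d\to\infty$. Hence the analogue of the condition in HMN's Section 4.3 does not secure the rate $\sqrt{d/n}$ for numerical-gradient M-estimators.

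Call the estimator *consistent over a class* if, for every sequence of models in the class, roots in $\Theta$ exist w.p.a.1 and their largest distance from $\theta_0$ tends to zero in probability. Theorems 1–3 and Lemma 2 give the following.

**COROLLARY 1.** *Let $d=\lfloor n^\tau\rfloor$ with $0<\tau<1$, and let $K$ be sufficiently large.*

*(i) If $\epsilon_n=n^{-\sigma}$ with $\sigma\ge1/2$, the estimator is consistent over the class of Assumptions 1 and 2 if and only if $\tau<1/2$.*

*(ii) Over the class of Assumptions 1–3, it is consistent if $\tau<2/3$ and $\sqrt d\,\epsilon_n\to0$. If $\tau\ge2/3$, it is not consistent over this class for any $p$ or any sequence $\epsilon_n\to0$.*

## 4 The choice of the directions of differencing

Draw a matrix $O$ uniformly from the rotation group $SO(d)$, independently of the data. Denote its columns by $o_1,\dots,o_d$, and put

$$L^O\hat Q(\theta)=\sum_{j=1}^do_j\,\frac1\epsilon\sum_{l=-p}^pc_l\,\hat Q(\theta+l\epsilon o_j).$$

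This takes the same number of function evaluations as $L\hat Q$. For $p=1$ it is the gradient surrogate of Rando, Molinari, Rosasco and Villa (2023), who draw a new frame at every iteration. The use of concentration on the sphere to control central differences goes back to Shamir (2017). To define an estimator, we need a single frame to work at all $\theta$.

**THEOREM 4.** *Let Assumptions 1 and 2 hold and let $\mu_n\to0$. Then w.p.a.1,*

$$\sup_\Theta|L^O\hat Q-\nabla Q|\le C(\sqrt{\mu_n}+\epsilon)\sqrt{\log(n/\epsilon)}.$$

Take $\epsilon=n^{-\sigma}$ with $\sigma>0$. By Lemma 2, if $d\log^2n/n\to0$, zeros of $L^O\hat Q$ in $\Theta$ exist w.p.a.1 and all of them are consistent. Convexity is not needed.

## 5 Application: quantile regression with fixed effects

The models of Section 3 depend on the step and on the formula. The next model depends on neither. Let

$$Y_{it}=\alpha_{0i}+X_{it}'\beta_0+U_{it},\qquad i\le m,\quad t\le T,\quad n=mT.$$

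The $U_{it}$ are standard normal. The $k$ coordinates of $X_{it}$ are standardized dummies, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. All these variables are independent.

Let $\rho(r)=|r|-r/2$, which is twice the check function for the lower quartile, and put

$$\hat Q(\alpha,\beta)=\frac1n\sum_{i,t}\rho(Y_{it}-\alpha_i-X_{it}'\beta).$$

A root solves (2.1) in all $m+k$ coordinates of $(\alpha,\beta)$.

**THEOREM 5.** *There is an absolute constant $\delta>0$ with the following property. Let $T\ge5$, $T\equiv1\pmod4$, $m/T\to\infty$ and $1\le k\le\delta m$. Suppose either that $\epsilon_n\le n^{-2}$, or that $T^2\epsilon_n\to0$ and $k\log n\le m$.*

*(i) Every exact minimizer satisfies $|\tilde\beta-\beta_0|=O_p(\sqrt{k/n})$.*

*(ii) W.p.a.1, every root satisfies $|\hat\beta-\beta_0|\ge c\min\{1,\sqrt k/T\}$.*

*(iii) If $C\sqrt k/T\le1$, then w.p.a.1 there is a root with $|\hat\beta-\beta_0|\le1$, and every such root satisfies $|\hat\beta-\beta_0|\le C\sqrt k/T$.*

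With $k=\lfloor\delta m\rfloor$ and $d=m+k$, we have $\sqrt k/T\asymp d^{3/2}/n$. The threshold for consistency of the slope is then $d=n^{2/3}$, with no logarithm. With $k=1$ and fixed $T$, the exact estimator is $\sqrt n$-consistent, while the roots stay a fixed distance from $\beta_0$ for every sequence $\epsilon_n\to0$ and every $p$.

The reason is that each fixed effect places one residual within a step of zero. In the slope equations, the absolute value of that residual is then weighted by $\operatorname{sgn}X_{itj}$ in place of $X_{itj}$.

Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) analyze the statistical bias of order $1/T$ in fixed effects quantile methods. Part (i) shows that no such bias is present in our design. The bias in (ii) is purely numerical.

## 6 Conclusion

For convex Lipschitz losses, the consistency of numerical-gradient estimation extends to about $n^{2/3}$ parameters and no further, although the exact minimizer remains consistent almost up to $d=n$. Tuning a deterministic step or raising the order of the formula does not change this. Randomizing the directions does.

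Our general upper and lower bounds differ by logarithmic factors. The lower bounds concern exact roots and a deterministic step common to all coordinates. They do not exclude good approximate roots or good data-dependent steps. For nonconvex losses with the best step, we have only located the critical exponent in $[1/2,2/3]$.

## A Proofs

We use standard facts on nets, Bernstein's inequality and the sub-Gaussian norm $\|\cdot\|_{\psi_2}$, as in Vershynin (2018). The standard normal density is $f$. Both $f$ and $|f'|$ are bounded by 1.

### A.1 Proof of Lemma 1

Consider independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose sum $S$ has $\|ES\|\le u$. The matrix Chernoff bound (Tropp, 2012) states that $P(\|S\|\ge t)\le d(eu/t)^{t/b}$ for $t\ge eu$.

Since $\|M(z)\|\le Kd$, we obtain $n^{-1}\sum_iM(Z_i)\preceq6KI$ outside an event of probability $d\,2^{-6n/d}\to0$. We work on this event. On it, $\hat Q$ and $D$ are $C$-Lipschitz.

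Take a $\delta_n^2$-net of $B_3$ with at most $(9/\delta_n^2)^d$ points. For distinct net points put

$$U_i=\frac{g(Z_i,\theta_1)-g(Z_i,\theta_2)}{|\theta_1-\theta_2|}.$$

The population and sample second moments of $U_i$ are at most $6K$. Truncating $U_i$ at $\pm\nu_n^{-1/2}$ therefore changes its population and sample means by at most $6K\sqrt{\nu_n}$.

By Bernstein's inequality, for $t\ge1$ the two truncated means differ by more than $t\sqrt{\nu_n}$ with probability at most $2\exp(-ctn\nu_n)$. Since $n\nu_n=d\log(1/\delta_n)$, a large constant $t$ allows a union bound over all pairs. Passing from the net to $B_3$ costs $C\delta_n^2\le C\delta_n\sqrt{\nu_n}$. □

### A.2 Proof of Theorem 1

(i) Use Lemma 1 with $\delta_n=1/n$. A minimizer $\tilde\theta$ satisfies

$$\frac{|\tilde\theta-\theta_0|^2}{2K}\le Q(\tilde\theta)-Q(\theta_0)\le D(\theta_0)-D(\tilde\theta)\le C\sqrt{\lambda_n}\,\big(|\tilde\theta-\theta_0|+1/n\big),$$

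which gives the claim.

(ii) Use Lemma 1 with $\delta_n=\epsilon/n$. It gives $|L_jD|\le C\sqrt{\mu_n}$, and Assumption 2 gives $|L_jQ-\partial_jQ|\le C\epsilon$.

(iii) Use Lemma 1 with $\delta_n=1/n$. Let $\theta\in\Theta$ and $v\in\partial\hat Q(\theta)$. For every unit vector $u$,

$$v'u\le n\big[\hat Q(\theta+u/n)-\hat Q(\theta)\big]\le\nabla Q(\theta)'u+C\sqrt{\lambda_n}.$$

Hence $|v-\nabla Q(\theta)|\le C\sqrt{\lambda_n}$.

Put $s=\max\{p\epsilon,1/n\}$ and

$$\Delta_j(\theta)=s^{-1}\big[\hat Q(\theta+se_j)+\hat Q(\theta-se_j)-2\hat Q(\theta)\big].$$

By convexity, $0\le\hat Q(\theta+te_j)-\hat Q(\theta)-tv_j\le|t|\Delta_j(\theta)$ for $|t|\le s$. Therefore $|L_j\hat Q(\theta)-v_j|\le C\Delta_j(\theta)$.

As in Carmon, Livni and Yehudayoff (2023), we exploit the nonnegativity of this remainder. It is an average of i.i.d. variables in $[0,2\sqrt K]$ with mean at most $Ks$, so Bernstein's inequality gives

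$$P\{\Delta_j(\theta)>2Ks+t\}\le e^{-cnt}.$$

On the event of Lemma 1, $\Delta_j$ is $Cn$-Lipschitz. A union bound over $j$ and an $n^{-2}$-net of $\Theta$ gives $\max_j\sup_\Theta\Delta_j\le C(\epsilon+\lambda_n)$ w.p.a.1. Summing squares over $j$ completes the proof. □

### A.3 Proof of Theorem 3

We take $A\ge16\pi$ to be a large absolute constant. We then choose $R$ large, and $\eta_0$ and $\epsilon_0$ small, depending only on $p$. Throughout, $0<\eta\le\eta_0$. Direct differentiation gives

$$h_t(r,t)=\frac{\sqrt t}{2(t+r^2)},\qquad h_{rr}(r,t)=\frac{2t^{3/2}}{(t+r^2)^2}.$$

Consequently

$$\int h_t\,dr=\frac\pi2,\qquad\Big|\frac{\partial\log h_t}{\partial\log t}\Big|\le\frac12,\qquad\Big|\frac{\partial\log h_{rr}}{\partial r}\Big|\le\frac2{\sqrt t}.\tag{A.1}$$

**Step 1: the assumptions hold.** Let $\varphi(x)=1+x\arctan x$. Then

$$|\varphi'|\le\frac\pi2,\qquad\varphi''=\frac2{(1+x^2)^2},\qquad\varphi-x\varphi'=\frac1{1+x^2}.$$

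The function $h(r,s^2)=s\varphi(r/s)$ is thus jointly convex in $(r,s)$, increasing in $s$, and Lipschitz with an absolute constant.

The function $s(\beta)=\sqrt{V(\beta)}$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. It is also $\sqrt2$-Lipschitz. Hence the first term of (3.1) is convex, and Assumption 1 holds with $M$ an absolute multiple of $I+xx'$, as in Theorem 2.

Now move $(a,\beta)$ along a line at unit speed, and put $x=(Y-a)/s$. Except at finitely many points, the second derivative of $h(Y-a,V(\beta))$ is

$$s^{-1}\varphi''(x)(\dot a+x\dot s)^2+(1+x^2)^{-1}\ddot s,\qquad\text{where }\ddot s\le\frac{\ddot V}{2s}\le\frac2s.$$

The density of $x$ is at most $s$. The expectation of this second derivative is therefore at most

$$\int\varphi''(x)(1+\sqrt2|x|)^2dx+2\pi<\infty.$$

If $A$ exceeds this absolute constant, then $\frac A2(a^2+|\beta|^2)-q(a,\beta)$ is convex. Its average over $a=a_1,\dots,a_m$ is the deterministic part of (3.1). This proves Assumption 3. Assumption 2 holds because $Q=A|\theta|^2/2$.

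**Step 2: every root has $\beta^\circ=0$.** Fix $\theta$, and write $y=\beta^\circ$ and $V=V(\beta)$. Then $V(\beta+l\epsilon e_j)=t_l(y_j)$, where

$$t_l(x)=R^2\epsilon^2+\sum_{j'}w(y_{j'}-l\epsilon/k)+w(x+l\epsilon-l\epsilon/k)-w(x-l\epsilon/k).$$

We have $|w'(x)|\le4|x|$, $2\le w''\le2+2\eta$, and $V\ge R^2\epsilon^2+|y|^2$. So, for $|x|\le|y|$,

$$|t_l(x)-V|\le C\epsilon(|y|+\epsilon)\le CV/R,\qquad t_l'(x)=2l\epsilon\,(1+O(\eta)),$$

with constants that do not depend on $R$ or $\eta$.

Put $\Xi_r(x)=\epsilon^{-1}\sum_lc_lh(r,t_l(x))$. By (A.1) and $\sum_l lc_l=1$,

$$\Xi_r'(x)=2h_t(r,V)\big(1+O(\eta+1/R)\big),$$

uniformly in $r$. For large $R$ and small $\eta_0$, this lies in $[0,3h_t(r,V)]$.

The numerical derivative of $\hat Q$ in $\beta_j$ equals $\Gamma(y_j)$, where

$$\Gamma(x)=A(\bar\beta+x)+\frac1n\sum_i\Xi_{Y_i-a_{J_i}}(x)-\frac1m\sum_b\int\Xi_r(x)f(r+a_b)\,dr.$$

The function $\Gamma$ does not depend on $j$, and $\Gamma'\ge A-3\pi/2>0$ on $[-|y|,|y|]$. At a root all the $y_j$ are therefore equal. They sum to zero, so $y=0$.

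**Step 3: the root is unique.** Suppose $\beta^\circ=0$, and define

$$\psi(r)=\epsilon^{-1}\sum_lc_lh(r+l\epsilon,R^2\epsilon^2).$$

Since $\sum_lc_l=0$, the mean value theorem and (A.1) give $\psi'(r)=h_{rr}(r,R^2\epsilon^2)(1+O(1/R))$. Fix $R$ large. Then $\psi$ is odd and increases from $-\pi/2$ to $\pi/2$, and $\int_{-\epsilon}^{\epsilon}\psi'\ge c$.

A step $l\epsilon$ in $\gamma_j$ changes $a_b$ by $H_{bj}l\epsilon$, where $H_{bj}=\pm1$. Since $c_{-l}=-c_l$, the numerical derivative of $\hat Q$ in $\gamma_j$ is $n^{-1}\sum_bH_{bj}G_b(a_b)$, where

$$G_b(a)=TN(a)-\sum_{i:J_i=b}\psi(Y_i-a),\qquad N(a)=Aa+E\psi(Y-a).$$

Here $N(0)=0$ and $A-\pi\le N'\le A$, so $G_b'\ge AT/2$. Because $H$ is invertible, the equations for $\gamma$ have exactly one solution, given by $G_b(\hat a_b)=0$ for all $b$.

Moreover, $|\hat a_b|\le2|G_b(0)|/(AT)$ and $EG_b(0)^2\le CT$. Hence $E|\hat\gamma|^2\le C/T\to0$.

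Next consider the numerical derivative of $h(r,V(\beta))$ in $\beta_j$. By (F), the terms $l$ and $-l$ cancel unless $|l|=p$. What remains is $c_p\eta\chi(r)$, where

$$\chi(r)=\kappa^2\epsilon\int_0^1h_t\Big(r,\ \epsilon^2\big[R^2+p^2(1-1/k)+u\eta\kappa^2\big]\Big)\,du.$$

This function is even and decreasing in $|r|$, and $\chi(r)\asymp\epsilon^2/(\epsilon^2+r^2)$. All the equations for $\beta$ reduce to

$$A\bar\beta+\frac{c_p\eta}n\sum_b\xi_b=0,\qquad \xi_b=\sum_{i:J_i=b}\chi(Y_i-\hat a_b)-T\int\chi(r)f(r+\hat a_b)\,dr.\tag{A.2}$$

So there is exactly one root.

**Step 4: $E\xi_b\asymp1$ under Poisson sampling.** Fix a cell. Its observations form a Poisson process $\mathcal P$ with intensity $Tf$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that for nonnegative measurable $F$,

$$E\sum_{y\in\mathcal P}F(y,\mathcal P)=T\int EF(y,\mathcal P\cup\{y\})f(y)\,dy.$$

Let $a(s)$ solve $G_b(a)=s$. Then $a(0)=\hat a_b$ and $0<a'(s)\le2/(AT)$.

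Add a point $y$ to the cell, solve the equation at level $s$ again, and let $r$ be the residual of the new point. The new solution is $a(s+\psi(r))$. Thus $y=r+a(s+\psi(r))$, which is an increasing bijection of $\mathbb R$ as a function of $r$. The derivative in $s$ of the new solution is $a'/(1+a'\psi'(r))$.

Changing variables in the Mecke formula gives, for nonnegative $F$,

$$E\sum_{y\in\mathcal P}F\big(y-a(s),a'(s)\big)=T\,E\int F\Big(r,\frac{a'}{1+a'\psi'(r)}\Big)f(r+a)\big(1+a'\psi'(r)\big)\,dr.\tag{A.3}$$

On the right side, $a$ and $a'$ are evaluated at $s+\psi(r)$.

We first bound $a'$ from below. Differentiating $G_b(a(s))=s$ gives

$$1=TN'(a(s))\,a'(s)+a'(s)\sum_{y\in\mathcal P}\psi'(y-a(s)).$$

Apply (A.3) with $F(r,u)=u\psi'(r)$. The expectation of the last term is $TE\int a'\psi'(r)f(r+a)\,dr\le2\pi/A\le1/2$. Hence $Ea'(s)\ge1/(2AT)$.

For $|s|\le\pi/2$ we also have

$$E|a(s)|\le\frac{2}{AT}\big(|s|+E|G_b(0)|\big)\le\frac{2\pi}A\le\frac18.$$

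Markov's inequality and the upper bound on $a'$ now give

$$E\big[a'(s)\,1\{|a(s)|\le1\}\big]\ge\frac1{4AT}\qquad(|s|\le\pi/2).\tag{A.4}$$

Apply (A.3) again, with $s=0$ and $F(r,u)=\chi(r)$:

$$\begin{aligned}E\xi_b={}&T\,E\int\chi(r)\big[f(r+a(\psi(r)))-f(r+a(0))\big]\,dr\\&+T\,E\int\chi(r)f\big(r+a(\psi(r))\big)\,a'(\psi(r))\,\psi'(r)\,dr.\end{aligned}$$

The first term is at most $C\epsilon$ in absolute value, because $|a(\psi(r))-a(0)|\le\pi/(AT)$ and $\int\chi\le C\epsilon$.

The second term is at most $C$, and its integrand is nonnegative. Restrict it to $|r|\le\epsilon$ and $|a(\psi(r))|\le1$. There $\chi\ge c$ and $f\ge f(2)$, so (A.4) and $\int_{-\epsilon}^\epsilon\psi'\ge c$ bound the term below by a positive constant. For small $\epsilon_0$, we conclude that $E\xi_b\asymp1$.

**Step 5: conclusion.** Let $\mathcal N(x)$ count the points of $\mathcal P$ below $x$. Integration by parts gives

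$$|\xi_b|\le2\chi(0)\sup_x|\mathcal N(x)-E\mathcal N(x)|.$$

By Doob's inequality, $E\xi_b^2\le CT$. Since $T/m=n/m^2\to0$, Lemma 3 gives $\sum_b\xi_b\asymp m$ w.p.a.1. By (A.2),

$$|\hat\beta|=\sqrt k\,|\bar\beta|\asymp\eta\,d^{3/2}/n.$$

Take $\eta=\eta_0\min\{1,n/d^{3/2}\}$, with $\eta_0$ small enough that $|\hat\beta|\le1/2$. Since $|\hat\gamma|\to0$ in probability, the root lies in $\Theta$ w.p.a.1. □

### A.4 Proof of Theorem 4

Condition on a sample for which Lemma 1 holds with $\delta_n=\epsilon/n$. With the constant $C$ of that lemma, put

$$\tilde D(\theta)=\inf_{\theta_1\in B_3}\big\{D(\theta_1)+C\sqrt{\mu_n}\,|\theta-\theta_1|\big\}.$$

This function is $C\sqrt{\mu_n}$-Lipschitz and is within $C\sqrt{\mu_n}\,\epsilon/n$ of $D$ on $B_3$. Replacing $\hat Q$ by $Q+\tilde D$ changes $L^O\hat Q$ by at most $C\sqrt{d\mu_n}/n$, which is negligible.

For $\theta\in\Theta$ and $|o|\le1$, define

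$$F_\theta(o)=\epsilon^{-1}\sum_lc_l\,(Q+\tilde D)(\theta+l\epsilon o)-\nabla Q(\theta)'o.$$

This function of $o$ is odd and $\ell$-Lipschitz, with $\ell=C(\sqrt{\mu_n}+\epsilon)$. The error to be bounded is

$$G_\theta(O)=\Big(\sum_jF_\theta(o_j)^2\Big)^{1/2}.$$

For $d\le2$ it is at most $2\ell$, so let $d\ge3$. The Poincaré inequality on the sphere gives $EF_\theta(o_j)^2\le\ell^2/(d-1)$. Hence $EG_\theta\le2\ell$.

The function $G_\theta$ is $\ell$-Lipschitz in the Frobenius norm. For such functions on $SO(d)$, Meckes (2019, Theorem 5.17) gives

$$P\{G_\theta\ge EG_\theta+t\}\le\exp\big(-(d-2)t^2/(24\ell^2)\big).$$

Take $t=C\ell\sqrt{\log(n/\epsilon)}$ and a union bound over an $(\epsilon/n)$-net of $\Theta$ with at most $(3n/\epsilon)^d$ points. Since $G_\theta$ is $(C\sqrt d/\epsilon)$-Lipschitz in $\theta$, passing from the net to $\Theta$ costs $C\sqrt d/n\le C\ell$. □

### A.5 Proof of Theorem 5

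By translation we may take $\alpha_{0i}=0$ and $\beta_0=0$. We need two lemmas.

**LEMMA 4.** *The function $\Psi(u)=\sum_lc_l|u+l|$ is odd, is linear on $[-1,1]$ with slope at least 1, and equals 1 for $u\ge p$. Moreover, $|\Psi(u)-1|<1/2$ for $u\ge1$.*

*Proof.* Oddness follows from $c_{-l}=-c_l$. For $u\ge0$ we have $\Psi(u)=\sum_{l=1}^p2lc_l\min\{1,u/l\}$, which is linear between consecutive integers.

Let $\omega_l=\binom{2p-1}{p+l}\big/\binom{2p-1}p$, so that $1=\omega_0>\omega_1>\dots>\omega_p=0$. Pascal's rule gives $2lc_l=(-1)^{l+1}(\omega_{l-1}+\omega_l)$. Summation by parts then gives, for integers $u\ge1$,

$$\Psi(u)=1+\sum_{l=u}^p(-1)^{l+1}\frac{u\,\omega_l}{l(l+1)}.$$

The terms alternate in sign and decrease in size. The sum is therefore less than $1/2$ in absolute value. It is nonnegative for $u=1$ and zero for $u\ge p$. □

For $y\in\mathbb R^T$ let $\Lambda(y)=\min_a\sum_t\rho(y_t-a)$. The minimum is attained at the $j_*$th smallest coordinate, where $j_*=(T+3)/4$.

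Call $\psi^*\in\mathbb R^T$ a *score vector* at $y$ if $\sum_t\psi^*_t=0$ and, for some $a$, $\psi_t^*\in\partial\rho(y_t-a)$ for all $t$. Score vectors exist, and they are subgradients of the convex function $\Lambda$. Put

$$y_{it}(\beta)=U_{it}-X_{it}'\beta,\qquad \Pi(\beta)=\sum_i\big[\Lambda(y_i(\beta))-\Lambda(y_i(0))\big].$$

**LEMMA 5.** *Let $0<r\le1$. Outside an event of probability $C\exp(Ck-c\min\{nr^2,m\})$, all $\beta$ and $v\in\partial\Pi(\beta)$ satisfy*

$$|v|\le Cnr\ \text{ if }|\beta|\le r,\qquad v'\beta\ge cnr|\beta|\ \text{ if }|\beta|\ge r.$$

*The constants are absolute.*

*Proof.* Fix $|\beta|\le4$ and one unit $i$, whose index we suppress. Put $\zeta_t=-X_t'\beta$ and $W=\Lambda(U+\zeta)-\Lambda(U)$. The $\zeta_t$ are independent, with mean zero, variance $|\beta|^2$ and $\|\zeta_t\|_{\psi_2}\le C|\beta|$.

*The mean.* Add the $\zeta_t$ to $U$ one at a time. As a function of coordinate $t$, $\Lambda$ has slopes $-3/2$, $0$ and $1/2$. Its breakpoints $y_-$ and $y_+$ are the order statistics of ranks $j_*-1$ and $j_*$ among the other coordinates.

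Let $\phi(x)$ be the expectation of $\Lambda$ at stage $t$ when coordinate $t$ equals $U_t+x$. Then

$$\phi''(x)=E\big[\tfrac32f(y_--x)+\tfrac12f(y_+-x)\big]\le2.$$

If $|y_+|>K_1$, at least a quarter of the other coordinates exceed $K_1$ in absolute value. Their second moments are at most 17, so by Markov's inequality this has probability at most $1/2$ for a large constant $K_1$. Hence $\phi''\ge f(2K_1)/4$ on $[-K_1,K_1]$.

For large $K_1$ we also have $E\zeta_t^21\{|\zeta_t|\le K_1\}\ge|\beta|^2/2$. Taylor's formula now gives $E\phi(\zeta_t)-\phi(0)\asymp|\beta|^2$. Summing over $t$ and $i$ yields $E\Pi(\beta)\asymp n|\beta|^2$.

*The tails.* Let $\psi^*$ be a score vector at $U$, with minimizing location $a^*$. Convexity gives the lower bound below, and evaluation at $a^*$ gives the upper bound:

$$0\le W-\sum_t\psi_t^*\zeta_t\le2\sum_t|\zeta_t|\,1\{|U_t-a^*|\le|\zeta_t|\}.$$

Given $U$, both sums have independent terms of sub-Gaussian norm at most $C|\beta|$, and the first sum is centered. The conditional mean of the second is at most $CT(|\beta|^2+|\beta|D_T)$, where $D_T$ is the Kolmogorov distance between the empirical and true distributions of the $U_t$.

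The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|D_T\|_{\psi_2}\le C/\sqrt T$. Thus $\|W\|_{\psi_2}\le C(\sqrt T|\beta|+T|\beta|^2)$. The units are independent, so for $|\beta|\le4r$ and any fixed $c_1>0$,

$$P\{|\Pi(\beta)-E\Pi(\beta)|>c_1nr^2\}\le2\exp\big(-cc_1^2\min\{nr^2,m\}\big).\tag{A.5}$$

*Uniformity.* Apply (A.5) on a $2r$-net of the sphere of radius $4r$. The net has at most $5^k$ points, and its convex hull contains the ball of radius $2r$. By convexity, $\Pi\le Cnr^2$ on that ball. Since $\Pi(\beta)\ge-\Pi(-\beta)$, we also have $|\Pi|\le Cnr^2$ there. This gives $|v|\le Cnr$ for $|\beta|\le r$.

Use this Lipschitz bound together with (A.5) on a $c_2r$-net of the sphere of radius $r$, with $c_2$ small. It follows that $\Pi\ge cnr^2$ on that sphere. For $|\beta|\ge r$, convexity gives $v'\beta\ge\Pi(\beta)\ge cnr|\beta|$. □

We now prove the theorem.

**Step 1: there are few near ties.** Let $N(\beta)$ count the pairs $(i,t)$ such that $|y_{it}(\beta)-y_{it'}(\beta)|<4p\epsilon$ for some $t'<t$. Put $\delta_1=1/300$ and take $\delta\le\delta_1/4$. We claim that

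$$\sup_{|\beta|\le1}N(\beta)\le\delta_1m\quad\text{w.p.a.1}.\tag{A.6}$$

Since $|X_{it}|\le2\sqrt k$, it suffices to prove this on a net of mesh $\epsilon/(4\sqrt k)$, with $5p\epsilon$ in place of $4p\epsilon$.

Put $s=T^2\epsilon$, which tends to zero under either hypothesis. At a fixed net point, condition on the regressors and reveal the $U_{it}$ in order. The count is stochastically dominated by a binomial variable with $n$ trials and success probability $10pT\epsilon$. It exceeds $\delta_1m$ with probability at most $(Cs)^{\delta_1m}$.

The net has at most $(12n^2/s)^k$ points. If $\epsilon\le n^{-2}$, then eventually $s\le1/n$. Under the other hypothesis, $n^{2k}\le e^{2m}$. In either case the net has at most $C^ms^{-3\delta m}$ points, and a union bound proves (A.6).

**Step 2: the slope equations.** Write $u_{it}=(y_{it}(\beta)-\alpha_i)/\epsilon$. The numerical derivatives satisfy

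$$nL_{\alpha_i}\hat Q=-\sum_t\big[\Psi(u_{it})-\tfrac12\big],\qquad nL_{\beta_j}\hat Q=-\sum_{i,t}X_{itj}\big[\Psi(u_{it}/|X_{itj}|)-\tfrac12\big].$$

Suppose that (A.6) holds, that $|\beta|\le1$, and that the equations for $\alpha$ are satisfied. We claim that

$$nL_\beta\hat Q=v+\xi,\qquad\text{where }v\in\partial\Pi(\beta)\text{ and }\ m/8\le\xi_j\le m\ \text{ for all }j.\tag{A.7}$$

We take $v=-\sum_{i,t}X_{it}\psi^*_{it}$ for score vectors $\psi_i^*$ chosen below.

Put $\psi_{it}=\Psi(u_{it})-\frac12$, and call an observation *active* if $|u_{it}|<2p$. For an inactive observation, $\Psi(u_{it}/|X_{itj}|)=\Psi(u_{it})=\operatorname{sgn}u_{it}$. Since $\sum_t\Psi(u_{it})=T/2$ is not an integer, every unit has an active observation.

*Units with one active observation.* The other $T-1$ signs have an even sum, and $T/2\in\frac12+2\mathbb Z$. So the active observation has $\Psi(u_{it})\in\frac12+2\mathbb Z$. By Lemma 4, $\Psi(u_{it})=\frac12$ and $0<u_{it}\le\frac12$.

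The vector $\psi_i$ is then a score vector, with location at the active observation, and we take $\psi^*_i=\psi_i$. Linearity of $\Psi$ on $[-1,1]$ gives $\Psi(u_{it}/|X_{itj}|)=1/(2|X_{itj}|)$. The unit's contribution to $\xi_j$ is therefore

$$\tfrac12(X_{itj}-\operatorname{sgn}X_{itj})\in\{\tfrac12,\tfrac14\}.$$

*Units with $n_i\ge2$ active observations.* Take any score vector $\psi_i^*$. On inactive observations, $\psi_i$ and $\psi^*_i$ are subgradients of $\rho$ centered at two locations. Their differences therefore all have the same sign.

Both vectors sum to zero, and on active observations they differ by at most $5/2$. Hence $\sum_t|\psi_{it}-\psi^*_{it}|\le5n_i$. The unit's contribution to $\xi_j$ is at most $2(5n_i+3n_i)=16n_i$ in absolute value.

By (A.6), there are at most $\delta_1m$ units of the second kind, and their $n_i$ sum to at most $2\delta_1m$. Thus

$$(1-\delta_1)m/4-32\delta_1m\le\xi_j\le m/2+32\delta_1m,$$

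which proves (A.7).

**Step 3: conclusion.** Put $r_n=\sqrt k/T$. Then (A.7) gives $nr_n/8\le|\xi|\le nr_n$. Also $nr_n^2/k=m/T\to\infty$.

For (i), an exact minimizer has $0\in\partial\Pi(\tilde\beta)$. Apply Lemma 5 with $r=\min\{1,M\sqrt{k/n}\}$. It gives

$$P\{|\tilde\beta|\ge r\}\le Ce^{Ck-cM^2k}+Ce^{Ck-cm}.$$

The first term is small for large $M$, and the second tends to zero if $\delta$ is small.

For (ii), take $r=c_3\min\{1,r_n\}$, with $c_3$ small enough that the first bound of Lemma 5 gives $|v|<nr_n/8$. For small $\delta$ the exceptional probability tends to zero. Then $v+\xi\ne0$ whenever $|\beta|\le r$, so no root has $|\beta|\le r$.

For (iii), take $r=C_3r_n\le1$, with $C_3$ large. The second bound of Lemma 5 gives $(v+\xi)'\beta>0$ for $r\le|\beta|\le1$, which excludes roots in that range.

It remains to show that a root exists. Let $\mathcal C=[-A_1,A_1]^m\times\{|\beta|\le r\}$, and map $\theta\in\mathcal C$ to the projection of $\theta-L\hat Q(\theta)$ on $\mathcal C$. Brouwer's theorem gives a fixed point.

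For large $A_1$, $L_{\alpha_i}\hat Q$ is positive at $\alpha_i=A_1$ and negative at $\alpha_i=-A_1$. The fixed point therefore solves the equations for $\alpha$. If $L_\beta\hat Q$ were nonzero there, we would have $|\beta|=r$ and $\beta'L_\beta\hat Q<0$, contradicting $(v+\xi)'\beta>0$. So the fixed point is a root. □
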